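\documentclass[letterpaper,journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Threshold Selection in Monotonic Bandits with Interference:
The Minimax Regret Is $d\sqrt{T}$ up to Logarithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotonic threshold bandit asks for the first arm whose mean reaches a target $\tau$. We study $d$ such problems coupled by interference, as in wireless power control: a user who raises its level lowers the success probabilities of the others. The only structural assumptions are the classical monotonicity and scalability axioms. We show that the minimax cumulative deviation from the target over $T$ rounds is $d\sqrt T$, up to logarithmic factors, once $T$ is large enough. With $K$ levels per user and time-sharing between adjacent levels, the bound is polylogarithmic in $K$, although there are $K^d$ joint arms. It requires no lower bound on slopes or gaps and no contraction factor. Finding an $\eps$-accurate allocation takes only $\widetilde\Theta(d/\eps^2)$ rounds, so the regret is larger by a factor $\sqrt d$ than the sample complexity suggests. The algorithm also finds an $\eps$-fixed point of any sup-norm nonexpansive map of the cube from $\widetilde O(d/\eps^2)$ noisy evaluations.
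\end{abstract}

\section{Introduction}
A transmitter whose packets must arrive with probability $\tau$ should use the lowest power that achieves this. If it sees only acknowledgements, it faces the threshold-crossing problem of Varude, Chaudhary, Kaushik and Chaporkar~\cite{varude}: the arms are ordered, their means are unknown, and every round spent away from the crossing has a cost. Power allocation is one of the applications that motivate their model.

In a network, however, power allocation is not one-dimensional. Each transmitter interferes with the others, so its crossing point moves whenever another user moves. With $d$ users and $K$ levels there are $K^d$ joint arms and no single order along which to bisect. Users also differ in sensitivity. A small deviation for one user takes many rounds to measure, and meanwhile another user may be far from its target.

This paper determines the cost of this coupling. Without interference, the users can be kept near their targets with regret $\widetilde O(\sqrt T)$. With interference, the optimal regret is $\widetilde\Theta(d\sqrt T)$. The distinction between identification and cumulative regret, which is emphasized in~\cite{varude}, changes the rate here. Identification takes $\widetilde\Theta(d/\eps^2)$ rounds, but the corresponding regret $\sqrt{dT}$ is unattainable.

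\subsection{Related Work}
For a single ordered list of arms, \cite{varude} derives asymptotic regret lower bounds and evaluates algorithms by simulation. Pure exploration in that setting is treated in~\cite{garivier,cheshire}. It is closely related to noisy binary search~\cite{bz,kk,gp} and to one-dimensional stochastic root finding~\cite{ybr}.

Power control with exact measurements goes back to Foschini and Miljanic~\cite{fm}. Yates~\cite{yates} isolated the monotonicity and scalability axioms under which the natural iteration converges to the least feasible power vector. Ulukus and Yates~\cite{uy} proved convergence of a stochastic version for a specific receiver model. These results do not bound the regret uniformly over all systems that satisfy the axioms.

In logarithmic coordinates, the axioms lead to maps that are nonexpansive in the sup norm. With \emph{exact} evaluations, Chen, Li and Yannakakis~\cite{cly} find approximate fixed points of such maps in polynomially many queries. Their method relies on signs of quantities that can be far below any noise level. With \emph{noisy} evaluations in a general norm, Bravo and Contreras~\cite{bc} obtain sample complexity $\widetilde O(\eps^{-5})$. Rates near $\eps^{-2}$ are known in Euclidean geometry~\cite{az,foster}; see~\cite{yl} for recent work on monotone operators. That theory does not cover interference: even $(x_1,x_2)\mapsto(0,x_2-x_1)$ is not a monotone operator. We know of no earlier $\sqrt T$ regret bound for our model that is polynomial in $d$ and $\log K$.

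Several of our tools are borrowed. Splitting space into sup-norm pyramids and querying a balanced point is the idea of~\cite{cly}. Recursive regularization is due to Allen-Zhu~\cite{az}. Our weight update combines those of noisy search~\cite{bz,kk} and sleeping experts~\cite{fssw}. The lower bound uses chains of sequentially revealed secrets, as in~\cite{nem,carmon}, and makes them monotone by a device inspired by slice functions~\cite{berk}.

\subsection{Our Contributions}
Let $L$ be the Lipschitz constant of the means. With $K$ levels per user one can always take $L=dK$.
\begin{enumerate}
\item \textbf{Lower bound.} For $T$ at least quasi-polynomial in $d$, every policy has worst-case regret $\Omega\big(d\sqrt T/(\log T\log\log d)\big)$ (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). In the hard instances, each step of progress by weakly responding users creates a fresh search problem for other users.
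\item \textbf{Matching algorithm.} One policy has regret $O\big(d\sqrt T\log^{7/2}(3LT)\big)$ on every instance (Theorem~\ref{thm:regret}). The main new observation is that finding a point that is both informative and cheap to play is a problem of the original type, at a coarser accuracy. It can therefore be solved recursively.
\item \textbf{Identification.} The same procedure returns an $\eps$-accurate allocation after $\widetilde O(d/\eps^2)$ rounds, which is optimal up to logarithms for small $\eps$ (Theorem~\ref{thm:solve}). It applies to all sup-norm nonexpansive maps of the cube (Corollary~\ref{cor:fixed}).
\end{enumerate}

\section{Model and Objectives}
There are $d$ users and a known threshold $\tau\in(0,1)$. In round $t$, a policy $\pi$ chooses a vector of levels $x_t\in[0,1]^d$, using the past and possibly its own randomness. It then observes $Y_t\in[0,1]^d$, whose conditional mean is $\mu(x_t)$. The map $\mu$ is unknown, and the coordinates of $Y_t$ may be dependent.

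Throughout, $\|\cdot\|$ is the sup norm, $\one$ is the all-ones vector and $v=\tau(1-\tau)$. The function $\clip$ truncates each coordinate to $[-1,1]$. Inequalities between vectors are coordinatewise.

\subsection{Monotonic Structure}
We call $\mu$ \emph{standard} if it satisfies the following for every user $i$:
\begin{itemize}
\item[(M)] $\mu_i(x)$ is nonincreasing in $x_j$ for each $j\ne i$;
\item[(S)] $\mu_i(x+c\one)\ge\mu_i(x)$ whenever $c\ge0$ and both points lie in the cube.
\end{itemize}
Think of $x_i$ as a rescaled power in decibels. Then (M) says that interference hurts, and (S) says that multiplying all powers by a common factor greater than one hurts nobody. These are the axioms of~\cite{yates}, in weak form and stated for success probabilities. They hold whenever success is a nondecreasing function of the signal-to-interference-plus-noise ratio, under any fading law. We also assume that $\|\mu(x)-\mu(y)\|\le L\|x-y\|$ for a known $L\ge1$.

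Call a map $G:[0,1]^d\to\mathbb R^d$ \emph{accretive} if
\begin{equation}\label{eq:acc}
x_i-y_i=\|x-y\|\quad\Longrightarrow\quad G_i(x)\ge G_i(y).
\end{equation}
The identity and the constant maps are accretive. The property is preserved by taking sums and by applying a nondecreasing function to each coordinate.

\begin{lemma}\label{lem:compare}
If $\mu$ is standard and $x_i-y_i=\max_j(x_j-y_j)\ge0$, then $\mu_i(x)\ge\mu_i(y)$. In particular, $\mu_i$ is nondecreasing in $x_i$, and $\mu$ is accretive.
\end{lemma}
\begin{proof}
Put $c=x_i-y_i$ and $z_j=(x_j-c)^+$. Then $z\le y$ and $x\le z+c\one\le\one$, with $z_i=y_i$ and $z_i+c=x_i$. Hence $\mu_i(y)\le\mu_i(z)\le\mu_i(z+c\one)\le\mu_i(x)$.
\end{proof}

For finitely many levels, no smoothness needs to be assumed.

\begin{lemma}\label{lem:grid}
Let a table of means $\bar\mu$ on $\{0,\dots,K-1\}^d$ satisfy (M), and (S) with $c=1$. Implement $x\in[0,1]^d$ by playing $\lfloor(K-1)x+U\one\rfloor$, with a fresh uniform $U\in[0,1)$. The resulting mean $\mu$ is standard and $dK$-Lipschitz.
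\end{lemma}
\begin{proof}
Property (M) holds for each value of $U$. For (S), put $z=(K-1)x$. Moving $z$ to $z+c\one$, with $c\in[0,1]$, changes the mean by
\[
\int_0^c\big[\bar\mu(\lfloor z+u\one\rfloor+\one)-\bar\mu(\lfloor z+u\one\rfloor)\big]\,du\ \ge\ 0 .
\]
Larger shifts follow by iteration. Finally, with a common $U$, the roundings of $x$ and $y$ differ with probability at most $dK\|x-y\|$.
\end{proof}

\subsection{Regret Definition}
By (M), the set $\{x:\mu(x)\ge u\one\}$ is closed under coordinatewise minima. It is compact, so if nonempty it has a least element $x^*(u)$. The vector $x^*(\tau)$ is the multi-user version of the first arm above the threshold.

For a map $G$, define the residual
\[
\res_G(x)=\max\Big\{0,\ \max_{i:\,x_i>0}G_i(x),\ \max_{i:\,x_i<1}\big(-G_i(x)\big)\Big\}.
\]
A \emph{root} of $G$ is a point of zero residual. Every continuous $G$ has a root: apply Brouwer's theorem to the projection of $x-G(x)$ onto the cube. Note also that
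\begin{equation}\label{eq:perturb}
|\res_{G+H}(x)-\res_G(x)|\le\|H(x)\|.
\end{equation}
With $F=\mu-\tau\one$, the loss and the regret are
\[
\ell(x)=\res_F(x),\qquad R^\pi(T)=\mathbb E\sum_{t=1}^T\ell(x_t).
\]
The loss is the largest deviation of any user from its target. A user is not charged for exceeding the target at the lowest level, or for missing it at the highest. Deviations in different rounds do not cancel.

When $x^*(\tau)$ exists its loss is zero, since otherwise some coordinate could be lowered. Conversely, a small loss controls the power spent as well as the service delivered.

\begin{lemma}\label{lem:sandwich}
If $x^*(\tau+\eps)$ exists and $\ell(x)<\eps$, then $x^*(\tau-\eps)\le x\le x^*(\tau+\eps)$.
\end{lemma}
\begin{proof}
Let $y=x^*(\tau+\eps)$. If $x_i>0$ and $x_i-y_i=\max_j(x_j-y_j)\ge0$, Lemma~\ref{lem:compare} gives $\ell(x)\ge\eps$. So no such $i$ exists. This shows first that $x\le y$, and then that no coordinate of $x$ equals $1$. Hence $\mu(x)\ge(\tau-\eps)\one$.
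\end{proof}

Our loss is measured from the threshold, whereas the loss $|\mu_{k^*}-\mu_k|$ of~\cite{varude} is measured from the mean of the optimal arm. Some change is needed for a minimax theory. For one user with means $(\tau-a,\tau\pm\zeta,\tau+a)$, letting $\zeta\to0$ makes the latter regret linear in $T$ in the worst case. For one user with strictly increasing means that cross $\tau$, the point $x^*(\tau)$ time-shares the two arms adjacent to the threshold.

\section{Lower Bound on Regret}
The hard instances are built from layers of users. To bring a layer to its target, the learner must discover $p$ secret sign patterns, one after another. Listening for any one of them resets the secrets of the next layer. The learner must then either tolerate the error of that layer while it listens, or solve that layer again.

\begin{theorem}[Lower bound under interference]\label{thm:lower}
Let $h\ge1$, $p\ge2$ and $T\ge v^{-2}p^{18h^2}$ be integers. Put $g=\lceil10\log T\rceil$ and $\omega=h/(2^h-1)$. If $d\ge4hpg$, then for every policy $\pi$ there is a standard $1$-Lipschitz instance, with independent Bernoulli feedback, on which
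\[
R^\pi(T)\ge\frac{v}{256}\,p^{1-\omega/2}\sqrt T .
\]
\end{theorem}

\begin{proof}
Set
\[
\kappa=\frac1{8hp^h},\qquad
\gamma_k=\Big(\frac{\kappa}{3p}\Big)^k,\qquad
\eps=\frac{p^{1-\omega/2}}{\sqrt T},\qquad
\eps_k=\eps\,p^{\,k-1-\omega(2^{k-1}-1)},\qquad
n_k=\Big\lceil\frac{v}{128\eps_k^2}\Big\rceil .
\]
Then $\eps_1=\eps_{h+1}=\eps$ and $\eps_{k+1}/\eps_k^2=\eps Tp^{-k}$. With $W=v\eps T/128$, this gives
\begin{equation}\label{eq:charge}
n_k\eps_{k+1}\ge Wp^{-k}\qquad(1\le k\le h).
\end{equation}
For $1\le k\le h$ we have $\eps_k\le p^h/\sqrt T$. Since $24h\le p^{h+4}$, we also have $1/\gamma_k\le p^{h(2h+5)}$. Therefore
\begin{equation}\label{eq:small}
2\eps_k\le2\eps_k/\gamma_k\le p^{9h^2}/\sqrt T\le v .
\end{equation}

\emph{Step 1: a random instance.}
Form disjoint groups $(k,c)$ of $4g$ users each, for $1\le k\le h$ and $1\le c\le p$. Any remaining user has constant mean $\tau$. Let $\med_{k,c}(x)$ be the average of the two middle values of $x$ in group $(k,c)$.

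A \emph{node} of depth $k\in\{1,\dots,h\}$ is a sequence $\nu=(c_1,\dots,c_k)\in\{1,\dots,p\}^k$. It belongs to group $(k,c_k)$. The nodes form a tree below the empty sequence $\varnothing$, which has depth $0$. Nodes of equal depth are ordered lexicographically. There are at most $2p^h\le T\le2^g$ nodes.

Each node has a \emph{password}
\[
b^\nu=(u^\nu,z^\nu,-u^\nu,-z^\nu)\in\{\pm1\}^{4g},
\]
indexed by the users in its group. The vectors $u^\nu\in\{\pm1\}^g$ are fixed and distinct. The vectors $z^\nu\in\{\pm1\}^g$ are independent and uniform. Define the margin
\[
m_\nu(x)=\tfrac12\Big(\min_{j:\,b^\nu_j=1}x_j-\max_{j:\,b^\nu_j=-1}x_j\Big)^+ .
\]
We say that $x$ \emph{displays} $\nu$ if $m_\nu(x)>0$. A point displays at most one node of each group.

Define \emph{signals} $s_\nu(x)$ as follows. Put $s_\varnothing=1$, and for $\nu$ of depth $k<h$ put
\[
s_{(\nu,1)}=\kappa\Big(\min\{s_\nu,\gamma_k\}-\max_{\nu'>\nu}s_{\nu'}\Big)^+,\qquad
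s_{(\nu,c)}=m_{(\nu,c-1)}\quad(c\ge2).
\]
The maximum is over later nodes of depth $k$, and is zero if there are none. For a node of depth $k\ge1$, let $a_\nu=(s_\nu-\gamma_k)^+$. A user $j$ in group $(k,c)$ has mean
\[
\mu_j(x)=\tau+\eps_k\clip\Big(\frac{x_j-f_j(x)}{\gamma_k}\Big),\qquad
f_j=B_{k,c}+\sum_{\nu\text{ in group }(k,c)}b^\nu_j\,a_\nu ,
\]
where
\[
B_{k,1}=\frac12+\frac1{4hp}\sum_{k'<k}\sum_{c'=1}^p\med_{k',c'},\qquad
B_{k,c}=\med_{k,c-1}\quad(c\ge2).
\]

\emph{Step 2: the instance is standard.}
The formulas make sense on all of $\mathbb R^d$. We claim that, in each group and for $x\le y$,
\begin{equation}\label{eq:median}
\sum_\nu|m_\nu(y)-m_\nu(x)|\le\med(y)-\med(x).
\end{equation}
The passwords are distinct, so it suffices to prove this with the sum taken over all sign vectors that have $2g$ entries of each sign. Let $\underline x\le\overline x$ be the two middle values of $x$. If they are equal, all margins at $x$ vanish. Otherwise exactly one is nonzero, and it equals $(\overline x-\underline x)/2$.

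Suppose that $x$ and $y$ display two different sign vectors. Then some user $j$ is in the upper half for $x$ and the lower half for $y$, so $\overline x\le x_j\le y_j\le\underline y$. The sum equals $(\overline x-\med(x))+(\med(y)-\underline y)$, and \eqref{eq:median} follows. In all other cases the sum equals $\frac12|(\overline y-\overline x)-(\underline y-\underline x)|$. Both differences are nonnegative, so \eqref{eq:median} holds again.

Let $D_k$ be the total increase, from $x$ to $y$, of the medians of all groups of depth at most $k$. By \eqref{eq:median} and induction, each signal of depth $k$ changes by at most $D_k$, and each signal in group $(k,1)$ changes by at most $2\kappa D_{k-1}$. For $c=1$, the sum in $f_j$ therefore changes by at most $2\kappa p^{h-1}D_{k-1}=D_{k-1}/(4hp)$, which is the increase of $B_{k,1}$. For $c\ge2$, \eqref{eq:median} bounds its change by the increase of $B_{k,c}$. So every $f_j$ is nondecreasing.

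Adding $\lambda\one$ leaves all margins unchanged, so $f_j(x+\lambda\one)\le f_j(x)+\lambda$ for $\lambda\ge0$. These two properties give (M) and (S). They also give $f_j(y)\le f_j(x+\|x-y\|\one)\le f_j(x)+\|x-y\|$. By \eqref{eq:small}, $\mu$ is $1$-Lipschitz and takes values in $(0,1)^d$.

On the cube, $f_j\in[0,1]$. Indeed, for $c=1$ we have $B_{k,1}\in[\frac12,\frac34]$, and the sum has absolute value at most $\kappa p^{h-1}\le\frac14$. For $c\ge2$, $f_j$ lies between the two middle values of group $(k,c-1)$. Thus $\mu_j\le\tau$ when $x_j=0$, and $\mu_j\ge\tau$ when $x_j=1$. It follows that $\ell(x)=\|\mu(x)-\tau\one\|$.

\emph{Step 3: passwords cannot be guessed.}
Call round $t$ \emph{informative} for $\nu$ if $a_\nu(x_t)>0$. For $\nu$ of depth $k$, let $E$ be the event that $\nu$ is displayed in some round $t\le T$ that is preceded by fewer than $n_k$ informative rounds.

Condition on all other passwords. Write $E_z$ for the event $E$ when $z^\nu=z$. The function $a_\nu$ does not depend on $z$. Let $P_0$ be the law of the history when $m_\nu$ is replaced by zero in all formulas and the terms $b_j^\nu a_\nu$ are deleted. This law does not depend on $z$ either. Each point displays at most one value of $z$, so
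\[
\sum_zP_0(E_z)\le T .
\]
Define $P_z$ like $P_0$, but keep the terms $b_j^\nu a_\nu$ in the first $n_k-1$ informative rounds. This system agrees with the true one until the first display of $\nu$ or the $n_k$-th informative round. Hence $P_z(E_z)$ is the true conditional probability of $E$.

The laws $P_z$ and $P_0$ differ in at most $4g(n_k-1)$ Bernoulli observations. In each, the means differ by at most $2\eps_k$, and the variance under $P_0$ is at least $v-\eps_k\ge v/2$. The likelihood ratio thus has second moment at most
\[
(1+8\eps_k^2/v)^{4g(n_k-1)}\le e^{g/4}
\]
under $P_0$. By the Cauchy--Schwarz and Jensen inequalities,
\[
\mathbb P(E)\le e^{g/8}\sqrt{T2^{-g}}\le T^{-1.7}.
\]
By a union bound, with probability at least $1/2$ the event $E$ occurs for no node. We assume this from now on, and show that the total loss is at least $W$.

\emph{Step 4: a small loss forces passwords to be displayed.}
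We claim the following.
\begin{quote}
$(\ast)$ Let $\nu$ have depth $k$, with $0\le k<h$. Suppose that $s_\nu(x)\ge\gamma_k$, that all later nodes of depth $k$ have zero signal, and that $\ell(x)<\eps_{k+1}$. Then $x$ displays all $p$ children of $\nu$.
\end{quote}
The first two assumptions give $s_{(\nu,1)}=\kappa\gamma_k=3p\gamma_{k+1}$, and all other signals in group $(k+1,1)$ vanish. The third gives $|x_j-f_j(x)|<\gamma_{k+1}$ for all users of depth $k+1$.

If $(\nu,c)$ is the only node of its group with a positive signal, it follows that
\[
m_{(\nu,c)}\ge a_{(\nu,c)}-\gamma_{k+1}\ge s_{(\nu,c)}-2\gamma_{k+1}.
\]
If this margin is positive and $c<p$, then $(\nu,c+1)$ is the only node of the next group with a positive signal. By induction, $m_{(\nu,c)}\ge(3p-2c)\gamma_{k+1}>0$ for all $c\le p$. This proves $(\ast)$.

\emph{Step 5: adding up the loss.}
Let $t(\nu)$ be the first round in which $\nu$ is displayed, or $\infty$ if there is none up to $T$. The \emph{key} of $(\nu,c)$ is $(\nu,c-1)$ if $c\ge2$, and is the key of $\nu$ if $c=1$. The nodes $(1,\dots,1)$ have no key. A node that has a key can have a positive signal only at points that display the key. Put
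\[
J(\nu)=\{t:\ t(\text{key of }\nu)\le t<t(\nu)\},
\]
with left endpoint $1$ if there is no key. By Step 3, if $\nu$ has depth $k$ and $t(\nu)\le T$, then $J(\nu)$ contains at least $n_k$ informative rounds for $\nu$. In particular, siblings are first displayed in increasing order, and their intervals are disjoint.

For a node $\alpha$, let $\mathcal L(\alpha)$ consist of its later siblings and their descendants. No member of $\mathcal L(\alpha)$ has a positive signal before round $t(\alpha)$. To see this, take the first round in which some member has a positive signal. Its key is displayed in that round, and the key is either $\alpha$ or a member of $\mathcal L(\alpha)$. In the second case Step 3 would give an earlier positive signal. So the key is $\alpha$.

Call $\nu$ \emph{timely} if $t(\nu)\le T$ and $t(\nu)\le t(\alpha)$ for every ancestor $\alpha\ne\varnothing$. We show by downward induction on $k$ that every timely node of depth $k$ satisfies
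\begin{equation}\label{eq:timely}
\sum_{t\in J(\nu)}\ell(x_t)\ge Wp^{-k}.
\end{equation}
Let $k=h$. In each round of $J(\nu)$, some node of depth $1$ has not yet been displayed. By $(\ast)$ applied to $\varnothing$, each such round has loss at least $\eps_1=\eps_{h+1}$. Now \eqref{eq:charge} gives \eqref{eq:timely}.

Let $k<h$. Every later node of depth $k$ lies in $\mathcal L(\alpha)$, where $\alpha$ is $\nu$ or an ancestor of $\nu$. Since $\nu$ is timely, these nodes have zero signal throughout $J(\nu)$. If every informative round in $J(\nu)$ has loss at least $\eps_{k+1}$, then \eqref{eq:charge} applies. Otherwise, by $(\ast)$, all children of $\nu$ are displayed before $t(\nu)$. They are then timely, and their intervals are disjoint subsets of $J(\nu)$. The induction hypothesis gives a total loss of at least $p\cdot Wp^{-k-1}$. This proves \eqref{eq:timely}.

Finally, if every round has loss at least $\eps$, the total is at least $\eps T\ge W$. Otherwise $(\ast)$ shows that all $p$ nodes of depth $1$ are timely, and \eqref{eq:timely} gives a total of at least $W$. The regret averaged over the passwords is therefore at least $W/2$, and some choice of passwords attains this.
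\end{proof}

One layer gives the exponent $1/2$ in $p$, and the exponent tends to $1$ as layers are added. A doubly logarithmic number of layers is enough.

\begin{corollary}\label{cor:lower}
Let $d\ge4$, $h=\lceil2\log_2\log_2d\rceil$ and $T\ge v^{-2}d^{18h^2}$. For a universal $c>0$, every policy has regret at least
\[
c\,v\,\frac{d\sqrt T}{h\log T}
\]
on some standard $1$-Lipschitz instance.
\end{corollary}
\begin{proof}
Let $p=\lfloor d/(4hg)\rfloor$. If $p\ge2$, apply Theorem~\ref{thm:lower} and note that $\omega\log_2p\le h2^{h/2}/(2^h-1)\le2$.

If $p<2$, then $d=O(h\log T)$ and a two-point argument suffices. Give user $1$ the constant mean $\tau+\eps$ or $\tau-\eps$, where $\eps^2=v/(8T)$, and give all others mean $\tau$. Each law of the history has divergence at most $T\eps^2/v=1/8$ from the law with all means $\tau$. By Pinsker's inequality, the two laws are within $1/2$ in total variation. The loss is $\eps$ unless $x_1=0$ in the first instance, and unless $x_1=1$ in the second. So one of them has regret at least $\eps T/4$.
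\end{proof}

With $h=1$, the proof also bounds the time needed for identification. With probability at least $1/2$, no point of loss below $\eps$ is played in the first $pn_1\ge vp/(128\eps^2)$ rounds. For small $\eps$, identification thus takes $\widetilde\Omega(d/\eps^2)$ rounds.

\section{Algorithms}
In this section we use only that $F$ is accretive and $L$-Lipschitz, and that $\|F(x)\|\le1$. We present Nested Threshold Bisection (NTB), which is built on the following idea.

Let $w$ be a distribution of candidate roots. By \eqref{eq:acc}, a candidate $z$ predicts the sign of $F_i(y)$ in the coordinate $i$ where $y$ is farthest from $z$. A query $y$ is informative if these predictions are balanced. Such a point may have a large loss, and playing it for $\eps^{-2}$ rounds would be expensive. But balance is not needed in a coordinate where the observed sign will contradict the majority of the candidates. We obtain a cheap point with this weaker property by adding the imbalance to $F$ and finding a coarse root of the sum. The next lemma shows that the sum is again accretive.

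For a radius $\rho>0$, define $\psi:\mathbb R^d\to\{-1,0,1\}^d$ by
\[
\psi_i(u)=\begin{cases}\sign(u_i)&\text{if }|u_i|=\|u\|>\rho,\\0&\text{otherwise.}\end{cases}
\]
For almost every $u$, at most one coordinate of $\psi(u)$ is nonzero. The \emph{imbalance} of $w$ at radius $\rho$ is
\[
V(y)=\int\psi(y-z)\,w(dz).
\]

\begin{lemma}\label{lem:field}
Partition the cube into cells of side $\zeta$, and let $w$ be a probability measure that is uniform within each cell. Then $V$ is accretive and $(2d/\zeta)$-Lipschitz. Moreover, $V_i(y)>0$ implies $y_i>0$, and $V_i(y)<0$ implies $y_i<1$.
\end{lemma}
\begin{proof}
Suppose that $y_i-y'_i=\|y-y'\|$. If $\psi_i(y'-z)=1$, then
\[
y_i-z_i=\|y-y'\|+\|y'-z\|\ge\|y-z\|\quad\text{and}\quad y_i-z_i>\rho,
\]
so $\psi_i(y-z)=1$. Symmetrically, $\psi_i(y-z)=-1$ implies $\psi_i(y'-z)=-1$. Hence $\psi_i(y-z)\ge\psi_i(y'-z)$ for all $z$, and $V$ is accretive.

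Translating the uniform density of a cell by $u$ changes it by at most $2d\|u\|/\zeta$ in $L^1$. Since $|\psi_i|\le1$, this gives the Lipschitz bound. The last assertion holds because $w$ is supported on the cube.
\end{proof}

Given an accuracy $\eps\in(0,1]$ and a failure probability $\delta\in(0,1]$, set
\[
M=10+\lceil\log_2(L/\eps^3)\rceil,\qquad n=12dM,\qquad Q=nM,\qquad r=2Q,\qquad \beta=\log\frac{8dQ}{\eps\delta}.
\]
At recursion depth $k\ge0$, the accuracy, the number of stages and the number of rounds per measurement are
\[
\eps_k=\eps r^k,\qquad
S_k=\lceil\log_2(2L/\eps)\rceil+k\lfloor2\log_2r\rfloor,\qquad
N_k=\lceil3200M^2\beta/\eps_k^2\rceil .
\]
Whenever $\eps_k<2$, we have $1\le S_k\le\log_2(16L/\eps^3)\le M$. The call $\mathrm{NTB}(k,H)$ receives a known map $H$ and seeks a point with $\res_{F+H}\le\eps_k$. Pseudocode is given in Algorithm~\ref{alg:ntb}.

\begin{algorithm}
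\caption{Nested Threshold Bisection, $\mathrm{NTB}(k,H)$}\label{alg:ntb}
\begin{algorithmic}[1]
\IF{$\eps_k\ge2$}
\RETURN a point with $\res_H\le1$, found by grid search without playing
\ENDIF
\STATE $\eta\leftarrow\eps_k/(2M)$, \ $\zeta\leftarrow2^{-S_k}/(80M)$, \ $c^1\leftarrow\frac12\one$, \ $H^0\leftarrow H$
\FOR{$s=1$ \TO $S_k$}
\STATE $R_s\leftarrow2^{2-s}$, \ $H^s(x)\leftarrow H^{s-1}(x)+\eta\clip\big((x-c^s)/R_s\big)$
\STATE $w\leftarrow$ the uniform measure on the cube, divided into cells of side $\zeta$
\FOR{$j=1$ \TO $n$}
\STATE $V\leftarrow$ the imbalance of $w$ at radius $\rho=R_s/10$
\STATE $y^j\leftarrow\mathrm{NTB}\big(k+1,\ H^s+2\eps_{k+1}\clip(8dV)\big)$
\STATE Play $y^j$ for $N_k$ rounds, and let $\widehat F$ be the average of $Y_t-\tau\one$
\STATE $\sigma\leftarrow\sign\big(\widehat F+H^s(y^j)\big)\in\{\pm1\}^d$, with $\sign(0)=1$
\STATE Multiply the mass of each cell by the average over its points $z$ of $1+\frac12\langle\sigma,\psi(y^j-z)\rangle$, and renormalize $w$
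\ENDFOR
\STATE $c^{s+1}\leftarrow$ a coordinatewise median of $y^1,\dots,y^n$
\ENDFOR
\RETURN $c^{S_k+1}$, with each coordinate within $2^{-S_k-1}$ of $0$ or $1$ moved to that endpoint
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Accuracy and cost of NTB]\label{thm:solve}
The call $\mathrm{NTB}(0,0)$ uses $O(dM^4\beta/\eps^2)$ rounds. With probability at least $1-\delta$, it returns a point of loss at most $\eps$, and the total loss in these rounds is $O(d^2M^6\beta/\eps)$. The implied constants are universal.
\end{theorem}

\begin{proof}
\emph{Step 1: invariants.}
We show that in every call $\mathrm{NTB}(k,H)$,
\begin{equation}\label{eq:inv}
H\text{ is accretive},\qquad\sup_x\|H(x)\|\le3\eps_k,\qquad F+H\text{ is }\eps_k2^{S_k-1}\text{-Lipschitz}.
\end{equation}
This holds for the initial call. Suppose that it holds for a call with $\eps_k<2$, and write $G^s=F+H^s$. The regularizers added to $H$ are accretive. Their total size is at most $M\eta=\eps_k/2$, and their Lipschitz constants sum to at most $\eta2^{S_k-1}$. Hence
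\begin{equation}\label{eq:lip}
G^s\text{ is accretive and }\eps_k2^{S_k}\text{-Lipschitz}\qquad(0\le s\le S_k).
\end{equation}
By Lemma~\ref{lem:field}, the map passed to depth $k+1$ is accretive. Its size is at most $\frac72\eps_k+2\eps_{k+1}\le3\eps_{k+1}$. Its sum with $F$ has Lipschitz constant at most
\[
\eps_k2^{S_k}+\frac{32d^2\eps_{k+1}}{\zeta}
\le2561\,d^2M\,\eps_{k+1}2^{S_k}
\le\frac{r^2}{4}\,\eps_{k+1}2^{S_k}
\le\eps_{k+1}2^{S_{k+1}-1}.
\]
This proves \eqref{eq:inv}.

\emph{Step 2: measurements.}
There are at most $Q^{k+1}$ measurements at depth $k$, and none unless $r^k<2/\eps$. Since $Q^k=r^k2^{-k}$, there are at most $4Q/\eps$ in all. By the Azuma--Hoeffding inequality, a given coordinate of a given $\widehat F$ has error above $\eta/40$ with probability at most $2e^{-\beta}$. So, with probability at least $1-\delta$, every measurement satisfies
\begin{equation}\label{eq:meas}
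\|\widehat F-F(y^j)\|\le\eta/40,
\end{equation}
where $\eta$ is the value used at its depth. We assume this from now on.

We prove by downward induction on $k$ that every call returns a point with $\res_{F+H}\le\eps_k$. If $\eps_k\ge2$, the Lipschitz map $H$ has a root, so a fine enough grid that includes the endpoints contains a point with $\res_H\le1$. The claim then follows from \eqref{eq:perturb}. In Steps 3 to 5, we fix a call with $\eps_k<2$ and assume the claim at depth $k+1$.

\emph{Step 3: each regularizer keeps the root near its center.}
Let $\xi^s$ be a root of $G^s$. We show by induction on $s$ that
\begin{equation}\label{eq:center}
\|c^{s+1}-\xi^s\|\le2^{-s-1}\qquad(0\le s\le S_k).
\end{equation}
This is clear for $s=0$. Fix $s\ge1$, and abbreviate $R=R_s$, $c=c^s$, $\xi=\xi^s$ and $\xi'=\xi^{s-1}$. The induction hypothesis is $\|c-\xi'\|\le R/4$.

Suppose that $\xi_i-\xi'_i=\|\xi-\xi'\|>0$. Then $\xi_i>0$ and $\xi'_i<1$, so
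\[
G^s_i(\xi)\le0\le G^{s-1}_i(\xi')\le G^{s-1}_i(\xi).
\]
The new regularizer is thus nonpositive in coordinate $i$ at $\xi$, which means that $\xi_i\le c_i$. The case of the opposite sign is symmetric. Hence $\|\xi-\xi'\|\le\|c-\xi'\|$, and
\begin{equation}\label{eq:inside}
\|\xi-c\|\le R/2 .
\end{equation}

\emph{Step 4: most queries in the stage are close to $\xi$.}
Consider one query $y=y^j$. We first bound the growth of the total mass. If $V_i(y)\ge1/(8d)$, then $y_i>0$, and the guarantee at depth $k+1$ gives
\[
G^s_i(y)+2\eps_{k+1}\le\eps_{k+1}.
\]
By \eqref{eq:meas}, $\sigma_i=-1$. Symmetrically, $V_i(y)\le-1/(8d)$ implies $\sigma_i=1$. Thus $\sigma_iV_i(y)\le1/(8d)$ for every $i$. Before renormalization, the total mass is
\[
1+\tfrac12\langle\sigma,V(y)\rangle\le17/16 .
\]

Next fix a cell $C$ that contains $\xi$. Let $z\in C$ satisfy $\psi_i(y-z)=1$. By \eqref{eq:lip},
\[
G^{s-1}_i(y)\ge G^{s-1}_i(z)\ge G^{s-1}_i(\xi)-\eps_k2^{S_k}\zeta=G^{s-1}_i(\xi)-\eta/40 .
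\]
Since $\zeta\le R/40$, we have $y_i-\xi_i>R/10-R/40=3R/40$. By \eqref{eq:inside}, coordinate $i$ of the new regularizer is larger at $y$ than at $\xi$ by at least $3\eta/40$. Also $\xi_i<y_i\le1$, so $G^s_i(\xi)\ge0$. Together these give $G^s_i(y)\ge\eta/20$, and \eqref{eq:meas} gives $\sigma_i=1$. Symmetrically, $\psi_i(y-z)=-1$ implies $\sigma_i=-1$.

The multiplier of $C$ is therefore always at least $1$. If $\|y-\xi\|>R/8$, then $\|y-z\|>R/10$ for all $z\in C$, and the multiplier equals $3/2$. Let $n'$ be the number of such distant queries in the stage. The cell starts with mass $\zeta^d$ and ends with mass at most $1$, so
\[
\zeta^d(3/2)^{n'}(16/17)^n\le1 .
\]
Since $M\ge10$, we have $\log_2(1/\zeta)=S_k+\log_2(80M)\le2M$. With $n=12dM$, this gives
\[
n'\le\frac{1/6+\log_2(17/16)}{\log_2(3/2)}\,n<\frac n2 .
\]
More than half of the queries lie within $R/8$ of $\xi$, and hence so does their coordinatewise median. As $R/8=2^{-s-1}$, this proves \eqref{eq:center}.

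\emph{Step 5: the output.}
Let $S=S_k$, let $\xi=\xi^S$, and let $x$ be the returned point. By \eqref{eq:center}, $\|x-\xi\|\le2^{-S}$. If $x_i>0$, then $c^{S+1}_i>2^{-S-1}$, so $\xi_i>0$ and $G^S_i(\xi)\le0$. Using \eqref{eq:inv},
\[
G^0_i(x)\le G^0_i(\xi)+\eps_k/2\le G^S_i(\xi)+S\eta+\eps_k/2\le\eps_k .
\]
Symmetrically, $x_i<1$ implies $G^0_i(x)\ge-\eps_k$. Thus $\res_{F+H}(x)\le\eps_k$, which completes the induction on $k$.

\emph{Step 6: the cost.}
For $\eps_k<2$ we have $N_k\le3300M^2\beta/\eps_k^2$. The number of rounds is at most
\[
\sum_kQ^{k+1}N_k\le\frac{3300\,QM^2\beta}{\eps^2}\sum_{k\ge0}\Big(\frac Q{r^2}\Big)^k=O\Big(\frac{dM^4\beta}{\eps^2}\Big).
\]
Every point played at depth $k$ was returned by a call at depth $k+1$. By \eqref{eq:perturb} and \eqref{eq:inv}, its loss is at most $4\eps_{k+1}$. Since $r=2Q$, the total loss is at most
\[
\sum_kQ^{k+1}N_k\cdot4\eps_{k+1}\le\frac{13200\,QrM^2\beta}{\eps}\sum_{k\ge0}\Big(\frac Qr\Big)^k=O\Big(\frac{d^2M^6\beta}{\eps}\Big).\qedhere
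\]
\end{proof}

The cost contains two factors of $d$, and both have counterparts in the lower bound. One counts the measurements needed to locate a root. The other is the ratio $r$ between consecutive accuracies, which must be large enough to pay for solving the coarser problem anew before each measurement.

\begin{theorem}[Regret of NTB]\label{thm:regret}
There is a universal constant $C$ such that, for all $d$, $L$, $\tau$ and $T$, some policy $\pi$ satisfies
\[
R^\pi(T)\le C\,d\sqrt T\,\log^{7/2}(3LT)
\]
on every standard $L$-Lipschitz instance.
\end{theorem}
\begin{proof}
Let $\eps=d\log^{7/2}(3LT)/\sqrt T$ and $\delta=1/T$. If $\eps>1$, the bound is trivial because $\ell\le1$. Otherwise, run $\mathrm{NTB}(0,0)$ and then play its output, stopping after $T$ rounds in all. In this case $d\le\sqrt T$ and $1/\eps\le\sqrt T$, so $M$ and $\beta$ are $O(\log(3LT))$. Lemma~\ref{lem:compare} and Theorem~\ref{thm:solve} give
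\[
R^\pi(T)\le O\big(d^2\log^7(3LT)/\eps\big)+\eps T+1 ,
\]
which is the stated bound.
\end{proof}

Theorem~\ref{thm:regret} and Corollary~\ref{cor:lower} determine the minimax regret up to logarithmic factors. By Lemma~\ref{lem:grid}, the upper bound holds with $L=dK$ for every table of means that satisfies the axioms.

The factor $d$ is due to interference. If each $\mu_i$ depends only on $x_i$, we can run $d$ one-dimensional copies of NTB side by side, with $\delta=1/(dT)$. They follow the same deterministic schedule, so the per-round loss bounds of Step 6 hold for all users at once. The regret is then $O(\sqrt T\log^{7/2}(3dLT))$.

Since Theorem~\ref{thm:solve} uses only \eqref{eq:acc}, it also applies to maps with no order structure.

\begin{corollary}\label{cor:fixed}
Let $f:[0,1]^d\to[0,1]^d$ be nonexpansive in the sup norm. Suppose that a query at $x$ returns a vector in $[0,1]^d$ with conditional mean $f(x)$. Then a point with $\|x-f(x)\|\le\eps$ can be found, with probability at least $1-\delta$, using
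\[
O\Big(\frac d{\eps^2}\,\log^4\frac2\eps\,\log\frac{2d}{\eps\delta}\Big)
\]
queries.
\end{corollary}
\begin{proof}
The map $F(x)=x-f(x)$ is accretive, $2$-Lipschitz and bounded by $1$. Because $f$ maps into the cube, $\res_F(x)=\|x-f(x)\|$. Apply Theorem~\ref{thm:solve}, with $x_t-Y_t$ in place of $Y_t-\tau\one$.
\end{proof}

\section{Limitations}
Our results concern the number and the cost of observations. NTB is centralized, its constants are large, and it stores weights on a number of cells that is exponential in $d$. We report no simulations. Removing the exponential cost would have consequences beyond bandits. Applied to $F(x)=\clip(L(x-f(x)))$, a version that runs in time polynomial in $d$ and $\log L$ would compute sup-norm fixed points to exponential accuracy, and would thereby solve simple stochastic games~\cite{condon,cly}.

The two bounds differ by logarithmic factors. They match only for $T\ge v^{-2}d^{\,O((\log\log d)^2)}$, although Theorem~\ref{thm:lower} gives any exponent of $d$ below one at a polynomial horizon. Some condition on $T$ is necessary, since the sample bound in Theorem~\ref{thm:solve} also yields regret $\widetilde O(d^{1/3}T^{2/3})$, which is smaller when $T\ll d^4$.

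For finitely many levels, our loss refers to success probabilities averaged over the time-sharing in Lemma~\ref{lem:grid}. We do not treat the least feasible grid point without time-sharing, or the instance-dependent constants studied in~\cite{varude}.

\section{Conclusion}
We have extended threshold selection from one ordered list of arms to $d$ interfering users. Monotonicity and scalability alone allow regret of order $\sqrt T$, with polylogarithmic dependence on the number of levels and no dependence on slopes or gaps. Up to logarithms and for long horizons, interference multiplies both the optimal sample complexity and the optimal regret by $d$. The regret grows faster than the square root of the sample complexity because each fine measurement can force the learner to bring other users back to their targets.

\end{document}
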